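# Beyond Chaining: Semidefinite Certificates for Random Bilinear Forms and a Grothendieck Theorem for Random Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for randomized sketches usually rest on a bound for a random bilinear form that holds uniformly over a set of matrices. Chaining bounds of this kind can overshoot by a power of the dimension. We give a bound that is sharp for every set. For Rademacher and for Gaussian vectors, the expected supremum equals, up to universal constants, the value of a semidefinite program whose constraints come from one union bound over the Hanson–Wright inequality. The main tool is a Grothendieck inequality for arbitrary norms, in which each norm is charged only for its mean on random signs.

We extend the characterization to sums of $T$ independent forms. It follows that any sketch which concentrates like a Gaussian sketch on each single form is dominated by it in every norm, whatever the number of its rows or their dependence. We also prove that every Rademacher sum keeps its size in a stronger norm whose dual has cotype 2, and that $L\sqrt{\log L}\,\hat\otimes_\pi\,\ell_2$ has cotype 2.

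## 1 Introduction

A sketch $\mathbf S$ replaces the inner product $u^\top v$ by $u^\top \mathbf S^\top\mathbf Sv$. Applications need the error to be small for many pairs at once. When $\mathbf S$ is linear in a vector $\xi$ of independent signs or Gaussians, as dense, circulant and randomized Fourier sketches are, the worst error has the form
$$C_{\mathcal A}(\xi)=\sup_{A\in\mathcal A}\big|\xi^\top A\xi-\operatorname{tr}A\big|\tag{1}$$
for a set $\mathcal A$ of $n\times n$ matrices.

Krahmer, Mendelson and Rauhut (2014) bound (1) by generic chaining when $\mathcal A=\{M^\top M:M\in\mathcal M\}$. Deb, Li, Shrivastava and Banerjee (2025) treat bilinear families $\{M^\top N:M\in\mathcal M,N\in\mathcal N\}$. Their bound uses the complexities of the two factors separately, through terms such as $\gamma_2(\mathcal M,\|\cdot\|_{2\to2})\sup_N\|N\|_F$. It cannot be reversed. If $\mathcal M$ is the operator-norm ball and $\mathcal N=\{\mathrm{Id}\}$, this term has order $n^{3/2}$, while (1) has order $n$. This raises two questions. What determines the true size of (1)? Does a factorization $M^\top N$, with each factor controlled on its own, play a role for general sets?

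For linear forms the picture is complete. Every bound on a Gaussian supremum follows, up to a constant, from a union bound (Talagrand, 2021). For random signs one needs in addition only the constraints $|\xi_i|\le1$ (Bednorz and Latała, 2014). A quadratic form is a linear function of $\xi\xi^\top$, and this matrix obeys one more evident constraint: it is positive semidefinite. We prove that nothing further is needed. In particular, one may forget that it has rank one.

Our contributions are as follows.

1. **Two-sided uniform bounds.** For every $\mathcal A$, the mean of (1) is comparable to the value of a semidefinite relaxation of a union bound (Theorem 3.1).
2. **A Grothendieck theorem for random signs.** A bilinear form bounded on a pair of arbitrary norms factors as $M^\top N$. Each factor is controlled by coordinates and by a small system of subspaces depending on one norm only (Theorem 3.2).
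3. **Applications.** We obtain sum-of-squares certificates for all uniform bounds, a cotype 2 renorming for all Rademacher sums, and a positive result at the endpoint of a question of Pisier (Section 4).
4. **Sum of random quadratic forms.** We determine the deviation of a sum of $T$ forms for every $T$. We deduce a convex-order comparison theorem for sketches of arbitrary rank (Section 5).

Earlier work, and the origin of the ideas we borrow, are discussed in Appendix A.

## 2 Preliminaries

**Notation.** The letters $C,c$ denote positive universal constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$. The Euclidean norm and ball are $|\cdot|$ and $B_2$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{2\to2}$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. The orthogonal projection onto a subspace $E$ is $P_E$. For $I\subset[n]$, the projection onto $\mathbb R^I$ is $P_I$. We put $N_r=2^{2^r}$.

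Let $\sigma_k(x)$ be the Euclidean distance from $x$ to the $k$-sparse vectors. Let $\tau_k(A)$ be the Frobenius distance from $A$ to the matrices of rank at most $k$. Then $\tau_{k+l}(A+B)\le\tau_k(A)+\tau_l(B)$, and likewise for $\sigma$.

**Random Quadratic Forms.** Throughout, $\varepsilon$ is a Rademacher vector and $g,\gamma$ are independent standard Gaussian vectors. The vector $\xi$ is either $\varepsilon$, in which case we set $\theta=1$, or $g$, in which case $\theta=0$. We write $w_\theta(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}|\langle\xi,u\rangle|$.

**Theorem 2.1 (Hanson–Wright; see Rudelson and Vershynin, 2013).** *If $B$ is symmetric and $\|B\|_{2\to2}\le1/C$, then $\mathbb E\exp\langle B,\xi\xi^\top-\mathrm{Id}\rangle\le\exp(C^2\|B\|_F^2)$.*

**Definition 2.1 (Test family).** A test family is a finite sequence $\mathcal B=(\mathcal B_r)_{r\ge0}$, where $\mathcal B_r$ consists of at most $N_r$ symmetric matrices with
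$$\|B\|_F\le2^{-r/2},\qquad\|B\|_{2\to2}\le2^{-r}.$$
We put $[Z]_{\mathcal B}=\max_r\max_{B\in\mathcal B_r}|\langle B,Z\rangle|$.

**Definition 2.2 (Subspace system).** A subspace system is a finite sequence $\mathcal E=(\mathcal E_r)_{r\ge0}$, where $\mathcal E_r$ consists of at most $N_r$ subspaces of $\mathbb R^n$ of dimension at most $2^r$. For $\Sigma\succeq0$, and for a matrix $X$ with $n$ rows, we put
$$[\Sigma]_{\mathcal E,\theta}=\max\Big\{\theta\max_i\Sigma_{ii},\ \max_r\max_{E\in\mathcal E_r}2^{-r}\langle P_E,\Sigma\rangle\Big\},\qquad\|X\|_{\mathcal E,\theta}=[XX^\top]_{\mathcal E,\theta}^{1/2}.$$

The matrices $2^{-r}P_E$ form a test family. For $B\in\mathcal B_r$, Theorem 2.1 gives $\mathbb P(|\langle B,\xi\xi^\top-\mathrm{Id}\rangle|>Cu)\le2e^{2^r(1-u)}$. A union bound therefore yields
$$\mathbb E[\xi\xi^\top-\mathrm{Id}]_{\mathcal B}\lesssim1,\qquad\mathbb E\|\xi\|_{\mathcal E,\theta}^2\lesssim1.\tag{2}$$

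We freely allow cardinalities $e^{C2^r}$ and dimensions $C2^r$. Shifting the index by a constant and rescaling the tests restores the definitions, at the price of constant factors. In particular we can merge two families. We always include $\mathbb R^n$ in a system, so that $\operatorname{tr}\Sigma\lesssim n[\Sigma]_{\mathcal E,\theta}$.

Besides standard inequalities (Ledoux and Talagrand, 1991), we use the following results.

**Theorem 2.2 (Talagrand, 2021; Bednorz and Latała, 2014).** *For every bounded $\mathcal U\subset\mathbb R^n$ there are nonempty sets $\mathcal T_r\subset\mathbb R^n$ with $|\mathcal T_r|\le N_r$ and*
$$\sup_{u\in\mathcal U}\sum_{r\ge0}2^{r/2}\min_{t\in\mathcal T_r}\sigma_{\theta2^r}(u-t)\lesssim w_\theta(\mathcal U).$$

For $\theta=0$ this is the majorizing measure theorem. For $\theta=1$, Bednorz and Latała give $\mathcal U\subset\mathcal U_1+\mathcal U_2$, where $\gamma_2(\mathcal U_1,|\cdot|)$ and the $\ell_1$-radius of $\mathcal U_2$ are $\lesssim w_1(\mathcal U)$. The stated form follows because $\sum_r2^{r/2}\sigma_{2^r}(x)\lesssim\|x\|_1$.

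The *cotype 2 constant* of a normed space is the least $\kappa$ such that $(\sum_i\|x_i\|^2)^{1/2}\le\kappa\,\mathbb E\|\sum_i\gamma_ix_i\|$ for all finite sequences. This constant and its Rademacher version are bounded by functions of each other (Maurey and Pisier, 1976).

**Theorem 2.3 (Pisier, 1986, Theorem 4.1).** *Suppose the duals of two finite-dimensional normed spaces have cotype 2 constants at most $\kappa$. If $|x^\top Ay|\le\|x\|\|y\|$ on these spaces, then $A=M^\top N$ with $|Mx|\le C(\kappa)\|x\|$ and $|Ny|\le C(\kappa)\|y\|$.*

**Theorem 2.4 (Hua, Song and Tudose, 2026, Proposition 3.3).** *Let $\zeta$ be a centered integrable random vector with a density. Let $X$ be finitely supported, with $\mathbb Ef(X)\le\mathbb Ef(\zeta/2)$ for all convex $f$. Then there is a coupling with $\mathbb E[\zeta\mid X]=X$ in which every conditional law of $\zeta$ given $X$ has a log-concave density with respect to the law of $\zeta$.*

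## 3 Main Result

For a test family $\mathcal B$ define
$$\mathcal K(\mathcal B)=\big\{\Sigma\succeq0:\ [\Sigma-\mathrm{Id}]_{\mathcal B}\le1,\ \text{ and }\Sigma_{ii}=1\text{ for all }i\text{ if }\theta=1\big\}.$$

> **Theorem 3.1 (Two-Sided Uniform Bounds for Bilinear Forms).** *Let $\xi$ be a Rademacher or a standard Gaussian vector in $\mathbb R^n$. For every nonempty bounded set $\mathcal A$ of $n\times n$ matrices,*
> $$\mathbb E\,C_{\mathcal A}(\xi)\ \asymp\ \inf_{\mathcal B}\ \sup_{A\in\mathcal A}\ \sup_{\Sigma\in\mathcal K(\mathcal B)}\big|\langle A,\Sigma-\mathrm{Id}\rangle\big|,$$
> *where the infimum is over test families and the constants are universal.*

**Remark 3.1.** Like $\gamma_2$, the right side is a deterministic infimum over sequences of sets of size $N_r$. Positivity cannot be omitted from it. A symmetric Gaussian matrix $Z$ with zero diagonal has $\mathbb E[Z]_{\mathcal B}\lesssim1$ for every $\mathcal B$, and its nuclear norm has order $n^{3/2}$. So without positivity the operator-norm ball would again receive a value of order at least $n^{3/2}$. With positivity, the single test $\mathrm{Id}/(2n)$ gives the correct order $n$.

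The passage from rank one to arbitrary rank rests on the next theorem.

> **Theorem 3.2 (Grothendieck Theorem for Random Signs).** *To every norm $\|\cdot\|$ on $\mathbb R^n$ with $\mathbb E\|\varepsilon\|\le1$ one can attach a norm $\|\cdot\|'\ge\|\cdot\|$ and a subspace system $\mathcal E$ with these properties.*
>
> *(i) $\mathbb E\|\varepsilon\|'\le2$, and the dual of $\|\cdot\|'$ has cotype 2 constant at most $C$.*
>
> *(ii) Let $\|\cdot\|_{(1)},\|\cdot\|_{(2)}$ be two such norms, in any dimensions, with systems $\mathcal E^1,\mathcal E^2$. If $|x^\top Ay|\le\|x\|_{(1)}\|y\|_{(2)}$ for all vectors $x,y$, then for all matrices $X,Y$ with equally many columns,*
> $$|\langle A,XY^\top\rangle|\le C\,\|X\|_{\mathcal E^1,1}\,\|Y\|_{\mathcal E^2,1}.$$

**Remark 3.2.** In terms of rows, the left side is $|\sum_{i,j}A_{ij}\langle X_i,Y_j\rangle|$. For the $\ell_\infty$ norm, Grothendieck's inequality says that no subspaces are needed. For the normalized operator norm, the noncommutative inequality of Pisier (1978) and Haagerup (1985) says that one may use subspaces of matrices with a fixed row or column direction. Theorem 3.2 supplies an inequality of this kind for every norm. By (2), the norms on its right side still have bounded mean on random signs.

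### 3.1 Proof of Main Result

We may symmetrize the matrices and, if $\theta=1$, delete their diagonals. Neither operation changes either side of Theorem 3.1. Consider first a finite set $\mathcal A$ with $\mathbb EC_{\mathcal A}(\varepsilon)\le1$. The argument has three steps, whose details are in Appendix B.

**1. Removing the part handled by a union bound.** We chain $\mathcal A$ with distances that ignore errors of low rank.

**Lemma 3.3.** *There is a test family $\mathcal B$ such that every $A\in\mathcal A$ is a sum $H+R$ of symmetric matrices, with $\|R\|_*\lesssim1$ and $|\langle H,Z\rangle|\lesssim[Z]_{\mathcal B}$ for all $Z$.*

By (2), the set $\mathcal R$ of remainders satisfies $\mathbb EC_{\mathcal R}(\varepsilon)\lesssim1$.

**2. Bounding the remainder by one norm.**

**Lemma 3.4.** *Let $\mathcal R$ be a finite set of symmetric matrices with $\|R\|_*\lesssim1$ and $\mathbb EC_{\mathcal R}(\varepsilon)\lesssim1$. There is a norm with $\mathbb E\|\varepsilon\|\le1$ such that $|x^\top Ry|\lesssim\|x\|\|y\|$ for all $x,y$ and all $R\in\mathcal R$.*

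**3. Passing from vectors to positive matrices.** Theorem 3.2 now gives a system with $|\langle R,\Sigma\rangle|\lesssim[\Sigma]_{\mathcal E,1}$ for all $\Sigma\succeq0$. If $-\Sigma\preceq Z\preceq\Sigma$, then $2Z=(\Sigma+Z)-(\Sigma-Z)$ with $0\preceq\Sigma\pm Z\preceq2\Sigma$. This proves the following statement for finite $\mathcal A$ and $\theta=1$. The other cases follow by approximation (Appendix B.7).

**Proposition 3.5.** *Let $\mathcal A$ be a bounded set of symmetric matrices, with zero diagonals if $\theta=1$. There are $\mathcal B$ and $\mathcal E$ such that, whenever $-\Sigma\preceq Z\preceq\Sigma$,*
$$\sup_{A\in\mathcal A}|\langle A,Z\rangle|\lesssim\mathbb EC_{\mathcal A}(\xi)\,\big([Z]_{\mathcal B}+[\Sigma]_{\mathcal E,\theta}\big).$$

To deduce Theorem 3.1, merge the tests $2^{-r}P_E$ into $\mathcal B$. Every $\Sigma\in\mathcal K(\mathcal B)$ then has $[\Sigma+\mathrm{Id}]_{\mathcal E,\theta}\lesssim1$. Applying the proposition to the pair $(\Sigma-\mathrm{Id},\Sigma+\mathrm{Id})$ shows that the infimum is $\lesssim\mathbb EC_{\mathcal A}(\xi)$.

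Conversely, take any $\mathcal B$ and put $\Lambda=\max\{1,[\xi\xi^\top-\mathrm{Id}]_{\mathcal B}\}$. Then $\mathrm{Id}+(\xi\xi^\top-\mathrm{Id})/\Lambda$ lies in $\mathcal K(\mathcal B)$, so
$$C_{\mathcal A}(\xi)\le\Lambda\,\sup_{A\in\mathcal A}\sup_{\Sigma\in\mathcal K(\mathcal B)}|\langle A,\Sigma-\mathrm{Id}\rangle|.\tag{3}$$
By (2), $\mathbb E\Lambda\lesssim1$. ∎

## 4 Applications

### 4.1 Sum-of-Squares Certificates

**Proposition 4.1.** *For every bounded set $\mathcal A$ of symmetric matrices there is a test family, with members $B_1,B_2,\dots$, such that every $A\in\mathcal A\cup(-\mathcal A)$ can be written as*
$$A=\sum_k\lambda_kB_k+\theta D-M^\top M,\qquad\sum_k|\lambda_k|+\|M\|_F^2\lesssim\mathbb EC_{\mathcal A}(\xi),$$
*with $D$ diagonal.*

*Proof.* Minimizing $\sum_k|\lambda_k|+\|M\|_F^2$ over these representations is the semidefinite dual of maximizing $\langle A,\Sigma-\mathrm{Id}\rangle$ over $\mathcal K(\mathcal B)$. Since $\mathrm{Id}$ is strictly feasible, the values agree and the minimum is attained. ∎

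The representation gives the identity
$$\xi^\top A\xi-\operatorname{tr}A=\sum_k\lambda_k(\xi^\top B_k\xi-\operatorname{tr}B_k)+\|M\|_F^2-|M\xi|^2.$$
Thus the optimal bound on (1) can always be proved, up to a constant, by taking one union bound and discarding a sum of squares.

### 4.2 Rademacher Sums in Normed Spaces

**Proposition 4.2.** *Let $x_1,\dots,x_n$ span a normed space. There is a norm $\|\cdot\|'\ge\|\cdot\|$ on this space whose dual has cotype 2 constant at most $C$, and for which*
$$\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|'\le3\,\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|.$$
*For symmetric exponential coefficients the statement is false, whatever constants replace $C$ and $3$.*

### 4.3 Sub-Gaussian Vectors and a Question of Pisier

Pisier (1992) asked whether $L_p\hat\otimes_\pi\ell_2$ has finite cotype for $1<p<2$. The answer was recently shown to be negative (arXiv:2612.25963). The dual of this space consists of random vectors whose marginals have one bounded moment. Requiring sub-Gaussian marginals instead reverses the answer.

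**Theorem 4.3.** *The projective tensor product $L\sqrt{\log L}\,[0,1]\ \hat\otimes_\pi\ \ell_2$ has cotype 2.*

Proposition 4.2 and Theorem 4.3 are proved in Appendix C.

## 5 Sum of Random Quadratic Forms

Let $\xi_1,\dots,\xi_T$ be independent copies of $\xi$, and let $W_T=T^{-1}\sum_t\xi_t\xi_t^\top$. This is $\mathbf S^\top\mathbf S$ for the dense sketch with $T$ rows. Deb et al. (2025) bound the deviation of a sum of $T$ forms by $\sqrt T$ times their bound for one form. The true growth can be different. For the operator-norm ball it is linear in $T$ while $T\le n/2$.

Define a *$T$-test family* as in Definition 2.1, but with the conditions $\|B\|_F\le(T/2^r)^{1/2}$ and $\|B\|_{2\to2}\le T/2^r$.

**Theorem 5.1.** *For every $T\ge1$ and every nonempty bounded $\mathcal A$,*
$$\mathbb E\sup_{A\in\mathcal A}|\langle A,W_T-\mathrm{Id}\rangle|\ \asymp\ \inf_{\mathcal B}\sup_{A\in\mathcal A}\sup_{\Sigma\in\mathcal K(\mathcal B)}|\langle A,\Sigma-\mathrm{Id}\rangle|,$$
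*where the infimum is over $T$-test families.*

### 5.1 Comparison of Sketches

> **Theorem 5.2 (From One Form to All Norms).** *Let $K\ge1$, and let $\Sigma$ be a random positive semidefinite matrix such that*
> $$\mathbb E\exp\langle B,\Sigma-\mathrm{Id}\rangle\le\exp\big(K^2\|B\|_F^2/T\big)\tag{4}$$
> *for all symmetric $B$ with $\|B\|_{2\to2}\le T/K$. Let $W_T,W_T'$ be independent and built from Gaussian vectors. Then for every real convex function $f$,*
> $$\mathbb Ef(\Sigma-\mathrm{Id})\le\mathbb Ef\big(CK(W_T-W_T')\big).$$
> *If $\Sigma$ has unit diagonal, the same holds with Rademacher vectors.*

In particular, for every seminorm $F$ and every $p\ge1$,
$$\|F(\Sigma-\mathrm{Id})\|_{L_p}\lesssim K\,\|F(W_T-\mathrm{Id})\|_{L_p}.$$
Take $\Sigma=\mathbf S^\top\mathbf S$ and $F(Z)=\sup_{(u,v)\in\mathcal P}|u^\top Zv|$. Then every moment bound for the dense sketch, on any set $\mathcal P$ of pairs, transfers to $\mathbf S$. The sketch may have far more than $T$ rows, with arbitrary dependence. If its columns are unit vectors, it also inherits the bounds for the sign sketch, which can be smaller. The proofs are in Appendix D.

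## 6 Conclusion

For signs and for Gaussians, a union bound and positive semidefiniteness account for every uniform bound on quadratic forms. The reason is a Grothendieck factorization that holds for all norms, at the cost of their Rademacher averages. Our test families can be exponentially large, and their construction uses a fixed point. It remains open when they can be found or searched efficiently.

# Appendix

## A Related Works

**Chaos processes.** Talagrand (2021, Section 15.1) discusses chaining upper bounds and Sudakov-type lower bounds for Gaussian chaos, which do not match. The bounds of Krahmer et al. (2014) and Deb et al. (2025) are upper bounds. Bednorz, Martynek and Meller (2026a) prove Sudakov minoration in the operator norm, a lower bound at a single scale. The same authors (2026b) bound higher moments in terms of the mean and weak parameters. Theorem 3.1 determines the mean itself, for signs as well as Gaussians. Theorem 5.2 is a matrix counterpart of van Handel's (2025) comparison theorem for sub-Gaussian vectors.

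**Grothendieck inequalities.** Pisier's factorization theorem, and its algorithmic development by Bhattiprolu, Lee and Naor (2021), assume that the dual norms have cotype 2. Theorem 3.2 shows that this hypothesis can always be arranged at a constant cost in Rademacher averages.

**Borrowed ideas.** The minimax step in Appendix B.5 is Fernique's convexity argument, as used by Bednorz and Martynek (2022). The splitting there is a matrix version of the decomposition into a chaining part and an $\ell_1$ part in Talagrand (2021). Appendix B.1 uses the degrees-of-freedom identity for polyhedral projections (Meyer and Woodroofe, 2000). The use of many independent copies in Appendices C and D is Liu's (2025) tensorization, which van Handel applied to the convex order.

## B Detailed Proof of Main Result

Appendices B.1–B.4 prove Theorem 3.2. The aim is to show that every Gaussian measure living on a set of small Rademacher width lies close to a chain of subspaces. Apart from coordinate directions, these subspaces come from small families chosen in advance.

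### B.1 Capturing a Gaussian by a Subspace

**Lemma B.1.** *Let $k\ge1$ and $\mathcal G\subset B_2$ with $w_0(\mathcal G)^2\le k$. There is a family $\mathcal F$ of at most $e^{Ck}$ subspaces, of dimension at most $Ck$, with the following property. If a matrix $L\ne0$ satisfies*
$$\mathbb E\sup_{u\in\mathcal G}|\langle L\gamma,u\rangle|\ge\|L\|_F/8,$$
*then $\|P_FL\|_F^2\ge c\|L\|_F^2$ for some $F\in\mathcal F$.*

*Proof.* Put $\beta=1/16$. By Sudakov's inequality, $\mathcal G$ contains a $\beta$-net of size at most $e^{Ck}$. Let $D$ be the symmetric convex hull of this net and $h$ its support function. Normalize $\|L\|_F=1$ and then project $L$ onto the span of $D$. We may thus assume that the ambient dimension is $d\le e^{Ck}$ and that
$$\|L\|_F\le1,\qquad\mathbb Eh(L\gamma)\ge\beta.\tag{5}$$

Let $\Pi$ be the nearest-point map onto the polytope $D$. It is 1-Lipschitz. At almost every $x$ its derivative is $P_{F(x)}$, where $F(x)$ is the subspace parallel to the smallest face containing $\Pi x$.

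Set $s=\beta^2/(4\sqrt k)$ and $X=L\gamma+sg$. Since $\beta D\subset D\subset B_2$,
$$\langle X,\Pi X\rangle\ge\langle X,\Pi X\rangle-\tfrac12|\Pi X|^2=\max_{y\in D}\big(\langle X,y\rangle-\tfrac12|y|^2\big)\ge\beta h(X)-\tfrac12\beta^2.$$
Jensen's inequality gives $\mathbb Eh(X)\ge\beta$, so $\mathbb E\langle X,\Pi X\rangle\ge\beta^2/2$. Gaussian integration by parts gives
$$\mathbb E\|P_{F(X)}L\|_F^2=\mathbb E\langle L\gamma,\Pi X\rangle,\qquad s^2\,\mathbb E\dim F(X)=\mathbb E\langle sg,\Pi X\rangle\le s\sqrt k=\beta^2/4.$$
Hence $\mathbb E\|P_{F(X)}L\|_F^2\ge\beta^2/4$ and $\mathbb E\dim F(X)\le4k/\beta^2$. Define
$$\Omega_L=\big\{x:\ \|P_{F(x)}L\|_F^2\ge\beta^2/8,\ \ \dim F(x)\le64k/\beta^4\big\}.$$
Since $\|P_FL\|_F\le1$, we get $\mathbb P(X\in\Omega_L)\ge\beta^2/8-\beta^2/16=\beta^2/16$.

By convexity, the relative entropy of $X$ with respect to $sg$ is at most $1/(2s^2)\le Ck$. For any two laws, $P(\Omega)\log(1/Q(\Omega))\le\mathrm{KL}(P\|Q)+\log2$. Therefore $\mathbb P(sg\in\Omega_L)\ge e^{-Ck}$.

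Both (5) and $\Omega_L$ depend only on $LL^\top$. The set of matrices $LL^\top$ satisfying (5) contains a $\beta^2/16$-net in nuclear norm of size at most $e^{Cd^2}$. Draw $\lceil Cd^2e^{Ck}\rceil$ independent copies of $sg$. With positive probability the sample meets $\Omega_L$ for every member of the net. Let $\mathcal F$ consist of the spaces $F(x)$ of dimension at most $64k/\beta^4$, for $x$ in such a sample. As $\|P_FL\|_F^2=\langle P_F,LL^\top\rangle$, the lemma holds with $c=\beta^2/16$. ∎

### B.2 Erasing Coordinates

For signs, the chain must include coordinate sets that are too numerous for a union bound. The next lemma handles all of them at once. Its logarithmic dependence on $k$ will keep the dimensions under control when we iterate.

**Lemma B.2.** *Let $1\le j\le k$, $\dim E\le k$ and $1\le|\mathcal T|\le e^j$. Put*
$$\mathcal G=\big\{P_{I^c}u:\ |I|\le j,\ t\in\mathcal T,\ u\in E+\mathbb Rt+\mathbb R^I,\ u\perp E,\ |u|\le1\big\}.$$
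*Then $w_0(\mathcal G)^2\lesssim j\log(2k/j)$.*

*Proof.* Put $\eta=j/(2k)$. Let $J\subset[n]$ omit each index independently with probability $\eta$. For $t\in\mathcal T$ let $F=P_J(E+\mathbb Rt)$ and $M_{J,t}=P_{E^\perp}P_F$.

Take $I,t,u$ as in the definition of $\mathcal G$. If $J\cap I=\emptyset$, then $P_Ju\in F\subset\mathbb R^J$, and so $P_Ju=P_Fu=M_{J,t}^\top u$. Also $\mathbb E[P_Ju\mid J\cap I=\emptyset]=(1-\eta)P_{I^c}u$. Consequently
$$|\langle g,P_{I^c}u\rangle|\le2\,\mathbb E_J\big[\|M_{J,t}\|_F+Y_{J,t}\ \big|\ J\cap I=\emptyset\big],\tag{6}$$
where $Y_{J,t}=(|M_{J,t}g|-\|M_{J,t}\|_F)_+$.

For the first term, choose an orthonormal basis $(v_l)$ of $E$ that diagonalizes the form $|P_{J^c}v|^2$, with eigenvalues $\lambda_l$. The vectors $f_l=P_Jv_l/\sqrt{1-\lambda_l}$ with $\lambda_l<1$ are an orthonormal basis of $P_JE$, and $|P_{E^\perp}f_l|^2=\lambda_l$. Since $P_JE$ has codimension at most one in $F$,
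$$\|M_{J,t}\|_F^2\le1+\sum_l\lambda_l=1+\sum_{i\notin J}(P_E)_{ii}.$$
The conditional mean of the right side is at most $1+j+\eta k\le3j$.

For the second term, Gaussian concentration gives $\mathbb E_ge^{Y_{J,t}^2/4}\le2$. Let $\bar Y$ be the conditional mean of $Y_{J,t}$ in (6). The conditioning event has probability at least $\eta^j$, so Jensen's inequality gives
$$e^{\bar Y^2/4}\le\eta^{-j}\sum_{t'\in\mathcal T}\mathbb E_J\,e^{Y_{J,t'}^2/4}.$$
The right side does not depend on $I$ or $t$. Hence $\mathbb E_g\sup_{I,t}\bar Y^2\le4\log(2e^j\eta^{-j})\lesssim j\log(2k/j)$. ∎

### B.3 Chaining with Subspaces

**Proposition B.3.** *Let $\theta\in\{0,1\}$. Let $\mathcal U$ be a symmetric convex body with gauge $\|\cdot\|_{\mathcal U}$ and $w_\theta(\mathcal U)\lesssim1$. There is a subspace system $\mathcal E$ such that, for all matrices $L,X$ of equal size with $n$ rows,*
$$\langle L,X\rangle\lesssim\mathbb E\|L\gamma\|_{\mathcal U}\ \|X\|_{\mathcal E,\theta}.\tag{7}$$
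*Consequently,*
$$\|MX\|_F\lesssim\|X\|_{\mathcal E,\theta}\quad\text{whenever }M^\top B_2\subset\mathcal U.\tag{8}$$

*Proof.* To get (8) from (7), take $L=M^\top Y$ with $\|Y\|_F\le1$ and note that $\mathbb E\|L\gamma\|_{\mathcal U}\le\mathbb E|Y\gamma|\le1$.

For (7), assume $\mathbb E\|L\gamma\|_{\mathcal U}\le1$. We use the standard bound $\mathbb E|L\gamma|\ge\|L\|_F/2$. Since $\mathcal U\subset CB_2$, it gives $\|L\|_F\lesssim1$.

Take $\mathcal T_r$ from Theorem 2.2. Let $d_r(x)$ be the distance from $x$ to the union of the spaces $\mathbb Rt+\mathbb R^S$, over $t\in\mathcal T_r$ and $|S|\le\theta2^r$. By homogeneity, $\delta_r=\mathbb Ed_r(L\gamma)$ satisfies
$$\sum_r2^{r/2}\delta_r\lesssim1.\tag{9}$$

We grow a space $W=E+\mathbb R^I$, starting from $E=\{0\}$ and $I=\emptyset$. At each level $r=0,1,\dots$ we make $m$ steps. Throughout level $r$ we maintain
$$|I|\le\theta a2^r,\qquad\dim E\le a'2^r.\tag{10}$$
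The constants $m$, $a$ and $a'\ge a+1$ are chosen below. Let $\mathcal G(E,r)$ be the set in Lemma B.2 with $\mathcal T=\mathcal T_r$, $j=(a+1)2^r$ and $k=a'2^r$. For each pair $(E,r)$, fix a family $\mathcal F(E,r)$ by applying Lemma B.1 to this set. This family depends on neither $L$ nor $I$.

*One step.* Let $L'=P_{W^\perp}L$. If $\|L'\|_F\le4\delta_r$, do nothing. Otherwise, for each $\gamma$ take a point $y\in\mathbb Rt+\mathbb R^S$ attaining $d_r(L\gamma)$. Let $u$ be the unit vector in the direction of $P_{W^\perp}y$, or $0$ if this projection vanishes. Then $L'\gamma$ is within $d_r(L\gamma)$ of $\mathbb Ru$, so
$$|\langle L'\gamma,u\rangle|\ge|L'\gamma|-d_r(L\gamma).$$
We have $u\perp E$, $P_Iu=0$ and $u\in E+\mathbb Rt+\mathbb R^{I\cup S}$. Thus $u=P_{(I\cup S)^c}u+P_Su$, and the first summand lies in $\mathcal G(E,r)$. Taking expectations,
$$\tfrac14\|L'\|_F\le\mathbb E\sup_{v\in\mathcal G(E,r)}|\langle L'\gamma,v\rangle|+\mathbb E\max_{|S|\le\theta2^r}|P_SL'\gamma|.$$

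If the first term is at least $\|L'\|_F/8$, some $F\in\mathcal F(E,r)$ has $\|P_FL'\|_F^2\ge c\|L'\|_F^2$. We replace $E$ by $E+F$.

Otherwise $\theta=1$ and the second term is at least $\|L'\|_F/8$. Let $I'$ index the $q=3\cdot16^4\cdot2^r$ longest rows of $L'$, or all rows if $q>n$. Every other row has squared length at most $\|L'\|_F^2/q$. From $|P_Sx|\le|P_{I'}x|+|S|^{1/4}\|P_{I'^c}x\|_4$ we obtain
$$\tfrac18\|L'\|_F\le\|P_{I'}L'\|_F+(3\cdot2^r/q)^{1/4}\|L'\|_F.$$
Hence $\|P_{I'}L'\|_F\ge\|L'\|_F/16$. We replace $I$ by $I\cup I'$.

In both cases the squared residual $\|P_{W^\perp}L\|_F^2$ is multiplied by at most $1-c$.

*Choice of constants.* Choose $m$ with $(1-c)^m\le1/16$. A step adds at most $C_12^r$ indices to $I$, or at most $C_1j\log(2k/j)$ dimensions to $E$. Neither $c$ nor $C_1$ depends on $a$ or $a'$. Take $a=2mC_1$, and then $a'\ge a+1$ so large that
$$mC_1(a+1)\log\frac{2a'}{a+1}\le\frac{a'}2.$$
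Each level starts with at most half of the budget (10) used, and adds at most the other half. So (10) is maintained.

A step at level $r$ has at most $e^{C2^r}$ possible outcomes for $E$, given its previous value. Hence the set $\mathcal E_r$ of all possible values of $E$ at the end of level $r$, as $L$ varies, has size at most $e^{C2^r}$. At the first level with $2^r\ge n$ we instead take $E=\mathbb R^n$ and stop.

*Summing the chain.* Let $W_r$ be the space at the end of level $r$, with $W_{-1}=\{0\}$, and let $e_r=\|P_{W_r^\perp}L\|_F$. Then $e_r\le4\delta_r+e_{r-1}/4$. Together with (9) this gives $\sum_{r\ge0}2^{r/2}e_{r-1}\lesssim1$. As the spaces are nested,
$$\langle L,X\rangle=\sum_r\langle(P_{W_r}-P_{W_{r-1}})L,X\rangle\le\sum_re_{r-1}\|P_{W_r}X\|_F\lesssim\max_r2^{-r/2}\|P_{W_r}X\|_F.\tag{11}$$
For $\theta=0$ we have $W_r\in\mathcal E_r$, and the proof is complete.

For $\theta=1$, write $W_r=E+\mathbb R^I$ and $W'=W_r\cap E^\perp$, and put $M=P_{W'}P_{I^c}$. Then
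$$\|P_{W_r}X\|_F\le\|P_EX\|_F+\|P_IX\|_F+\|MX\|_F.$$
The first two terms are $\lesssim2^{r/2}\|X\|_{\mathcal E,1}$. For the third, note that $M^\top B_2\subset\mathcal G(E,r)$.

Let $\mathcal U'$ be the convex hull of $n^{-1/2}B_2$ and all the sets $2^{-r/2}\mathcal G(E,r)$ with $E\in\mathcal E_r$. Each of the latter has Gaussian width $\lesssim1$ and radius at most $2^{-r/2}$. Gaussian concentration and a union bound give $w_0(\mathcal U')\lesssim1$. The case $\theta=0$ of (8), applied to $\mathcal U'$, yields a system $\mathcal E'$ with $2^{-r/2}\|MX\|_F\lesssim\|X\|_{\mathcal E',0}$. Merging $\mathcal E$ and $\mathcal E'$ and using (11) proves (7). ∎

### B.4 Proof of Theorem 3.2

Let $\mathcal U$ be the dual unit ball, so that $w_1(\mathcal U)\le1$. Let $\mathfrak C$ be the set of symmetric convex bodies $\mathcal V\supset\mathcal U$ with $w_1(\mathcal V)\le2$. Through support functions, $\mathfrak C$ is a compact convex subset of $C(S^{n-1})$. For a large universal constant $C_2$, let $\Psi(\mathcal V)$ consist of those $\mathcal V'\in\mathfrak C$ for which
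$$\Big(\sum_i\|x_i\|_{\mathcal V'}^2\Big)^{1/2}\le C_2\,\mathbb E\Big\|\sum_i\gamma_ix_i\Big\|_{\mathcal V}\quad\text{for all finite sequences }(x_i).$$

We first show that $\Psi(\mathcal V)$ is nonempty. Let $\mathcal E$ be the system that Proposition B.3 gives for $\mathcal V$. Let $\mathcal D$ be the dual unit ball of $\|\cdot\|_{\mathcal E,1}$ on vectors. A matrix $X$ with columns $y_i$ has $\|X\|_{\mathcal E,1}^2\le\sum_i\|y_i\|_{\mathcal E,1}^2$. So (7) and duality give
$$\Big(\sum_i\|x_i\|_{\mathcal D}^2\Big)^{1/2}\lesssim\mathbb E\Big\|\sum_i\gamma_ix_i\Big\|_{\mathcal V}.$$
By (2), $w_1(\mathcal D)\lesssim1$. Hence $\mathcal U+c\mathcal D\in\Psi(\mathcal V)$ for a small $c$ and a large $C_2$.

The set $\Psi(\mathcal V)$ is convex, because
$$\|x\|_{(1-s)\mathcal V'+s\mathcal V''}\le(1-s)\|x\|_{\mathcal V'}+s\|x\|_{\mathcal V''}.$$
The graph of $\Psi$ is closed, because gauges depend continuously on bodies that contain $\mathcal U$. The Kakutani–Fan–Glicksberg theorem gives a fixed point $\mathcal V\in\Psi(\mathcal V)$. Its support function is the norm $\|\cdot\|'$ in (i).

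Attach to the norm the system that Proposition B.3 gives for this $\mathcal V$. In the setting of (ii), $A$ is also bounded for the two larger norms. Theorem 2.3 gives $A=M^\top N$ with $M^\top B_2\subset C\mathcal V^1$ and $N^\top B_2\subset C\mathcal V^2$. Finally, $|\langle A,XY^\top\rangle|\le\|MX\|_F\|NY\|_F$, and (8) bounds each factor. ∎

### B.5 Proof of Lemma 3.3

We begin with a small-ball estimate.

**Lemma B.4.** *For every matrix $D$ and all integers $k,\ell\ge1$,*
$$\mathbb P\big(\sigma_k(D\varepsilon)<\tau_{6\ell}(D)/8\big)\le2^{k+2}e^{-c\ell}.$$

*Proof.* First, every matrix $D'$ satisfies
$$\mathbb P\big(|D'\varepsilon|<\tau_\ell(D')/2\big)\le e^{-c\ell}.\tag{12}$$
This is trivial if $\tau_\ell(D')=0$. Otherwise scale so that $\tau_\ell(D')^2=\ell$, and let $B$ be $D'^\top D'$ with its eigenvalues truncated at $1$. Either the top $\ell$ eigenvalues of $B$ equal $1$, or the remaining ones sum to $\ell$. Thus $\operatorname{tr}B\ge\ell$. Also $\|B\|_F^2\le\operatorname{tr}B$ and $|D'\varepsilon|^2\ge\varepsilon^\top B\varepsilon$. Theorem 2.1 gives (12).

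Let $J$ be a uniformly random set of rows, and let $\mathcal J=\{J:\tau_\ell(P_JD)<\tau_{6\ell}(D)/4\}$. We claim that $\mathbb P(\mathcal J)\le2^{1-\ell/2}$. Talagrand's two-point inequality (1995, Theorem 3.1.1) implies that, outside an event of probability $2^{-\ell}\mathbb P(\mathcal J)^{-2}$, the set $J$ is covered by two members of $\mathcal J$ and at most $\ell$ further indices. If the claim failed, this would hold for some $J$ and its complement together. All rows would then be covered by $J_1,\dots,J_4\in\mathcal J$ and at most $2\ell$ indices. This gives the contradiction
$$\tau_{6\ell}(D)\le\sum_{i=1}^4\tau_\ell(P_{J_i}D)<\tau_{6\ell}(D).$$

The claim and (12) give $\mathbb P_{J,\varepsilon}(|P_JD\varepsilon|<\tau_{6\ell}(D)/8)\le4e^{-c\ell}$. For each fixed $x$, we have $|P_Jx|\le\sigma_k(x)$ with probability at least $2^{-k}$. The lemma follows. ∎

*Decoupling.* Let $\varepsilon'$ be an independent copy of $\varepsilon$, and let $u_\pm=(\varepsilon\pm\varepsilon')/2$. For symmetric $A$ with zero diagonal,
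$$\varepsilon^\top A\varepsilon'=u_+^\top Au_+-u_-^\top Au_-,\qquad u_\pm^\top Au_\pm=\mathbb E[\varepsilon^\top A\varepsilon\mid u_\pm].$$
Hence $\mathbb E\,w_1(\mathcal A\varepsilon)\le2$. By the Khintchine–Kahane inequality, also $\|A\|_F\lesssim1$ on $\mathcal A$.

*An averaged bound.* By Lemma B.4, there is a universal integer $k_0$ such that $k_r=k_02^r$ satisfies, for all $D$,
$$\mathbb P\big(\sigma_{2^{r+1}}(D\varepsilon)<\tau_{k_r}(D)/8\big)\le N_r^{-4}.\tag{13}$$
For a probability measure $\mu$ on $\mathcal A$, let $\rho_r^\mu(A)$ be the least $\rho\ge0$ with $\mu\{A':\tau_{k_r}(A-A')\le\rho\}\ge N_r^{-4}$. It is $\lesssim1$, and it vanishes once $k_r\ge n$. We claim that
$$\int\sum_r2^{r/2}\rho_r^\mu(A)\,d\mu(A)\lesssim1.\tag{14}$$

For a fixed sign vector $x$, apply Theorem 2.2 to $\mathcal Ax$ and put $\Delta_r^x(A)=\min_{t\in\mathcal T_r}\sigma_{2^r}(Ax-t)$. Partition $\mathcal A$ into at most $N_r$ cells according to a minimizing $t$. Let $\mathcal C_r^x(A)$ be the set of $A'$ in the cell of $A$ with $\Delta_r^x(A')\le\Delta_r^x(A)$. For such $A'$,
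$$\sigma_{2^{r+1}}((A-A')x)\le2\Delta_r^x(A).$$
Call $A$ *light* if $\mu(\mathcal C_r^x(A))<N_r^{-2}$. In each cell, all light matrices belong to $\mathcal C_r^x(A)$ for the light $A$ with the largest $\Delta_r^x$. So the light matrices have total mass at most $N_r^{-1}$.

Now fix $A$ and let $x$ be random. By (13) and the definition of $\rho_r^\mu$, the set
$$\{A':\sigma_{2^{r+1}}((A-A')x)<\rho_r^\mu(A)/8\}$$
has expected mass at most $2N_r^{-4}$. With probability at least $1/2$, its mass is less than $N_r^{-2}$. On this event, either $A$ is light or $\rho_r^\mu(A)\le16\Delta_r^x(A)$. Therefore
$$\tfrac12\int\rho_r^\mu\,d\mu\le16\,\mathbb E_x\int\Delta_r^x\,d\mu+CN_r^{-1}.$$
Multiplying by $2^{r/2}$, summing, and using $\mathbb E\,w_1(\mathcal A\varepsilon)\le2$ proves (14).

*Nets.* Only finitely many functions $\sum_r2^{r/2}\rho_r^\mu$ occur on $\mathcal A$. By (14) and the minimax theorem, some convex combination of them, with weights $\alpha_i$ and measures $\mu_i$, is $\lesssim1$ everywhere. Put $\nu=\sum_i\alpha_i\mu_i$ and $\rho_r=2\sum_i\alpha_i\rho_r^{\mu_i}$. By Markov's inequality, each ball $\{A':\tau_{k_r}(A-A')\le\rho_r(A)\}$ has $\nu$-mass at least $N_r^{-4}/2$.

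Select disjoint balls greedily, in order of increasing radius. At most $2N_r^4$ are selected. The ball of any $A$ meets a selected ball of no larger radius, whose center we call $\pi_rA$. Then $\eta_r=\tau_{2k_r}(A-\pi_rA)\le2\rho_r(A)$, so $\sum_r2^{r/2}\eta_r\lesssim1$.

*Splitting.* Put $\pi_{-1}A=0$, $\eta_{-1}=\|A\|_F$ and $\delta_r=\eta_r+\eta_{r-1}$. The increment $D_r=\pi_rA-\pi_{r-1}A$ satisfies $\tau_{3k_r}(D_r)\le\delta_r$. Obtain $H_r$ from $D_r$ by setting its $4k_r$ eigenvalues of largest modulus to zero, with a fixed rule for ties. Then $H_r=0$ once $4k_r\ge n$, and
$$\max\big\{2^{r/2}\|H_r\|_F,\ 2^r\|H_r\|_{2\to2}\big\}\le2^{r/2}\delta_r.$$
There are at most $e^{C2^r}$ possible matrices $H_r$. Dividing each nonzero one by the maximum on the left produces a test family $\mathcal B$. The sum $H=\sum_rH_r$ satisfies $|\langle H,Z\rangle|\lesssim[Z]_{\mathcal B}$.

For every $r$, the remainder $R=A-H$ equals
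$$(A-\pi_rA)+\sum_{i\le r}(D_i-H_i)-\sum_{i>r}H_i.$$
The middle sum has rank at most $8k_r$, so $\tau_{10k_r}(R)\le\eta_r+\sum_{i>r}\delta_i$. Also $\|R\|_F\lesssim1$. Grouping the singular values dyadically,
$$\|R\|_*\le\sqrt{10k_0}\,\|R\|_F+\sum_r\sqrt{10k_r}\,\tau_{10k_r}(R)\lesssim1+\sum_i2^{i/2}\delta_i\lesssim1.\qquad∎$$

### B.6 Proof of Lemma 3.4

Let $\zeta$ have independent coordinates, each a standard Gaussian conditioned on $[-1,1]$. Rounding them independently and without bias to signs produces a Rademacher vector. So Jensen's inequality controls the off-diagonal part of $\zeta^\top R\zeta$. The diagonal part is at most $\|R\|_*$ in modulus. Hence $\mathbb E\max_R|\zeta^\top R\zeta|\lesssim1$.

Let $(\varepsilon,\varepsilon')$ be an *arbitrary* coupling of two Rademacher vectors, and let $\kappa=\mathbb E|\zeta_1|$. The vector $\kappa\varepsilon$ is dominated by $\zeta$ in the convex order. By convexity, each of $X=\kappa(\varepsilon\pm\varepsilon')/4$ is dominated by $\zeta/2$.

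Take the coupling of $X$ and $\zeta$ from Theorem 2.4. Each conditional law of $\zeta$ has a log-concave density with respect to the standard Gaussian measure. The Brascamp–Lieb inequality gives $\operatorname{Cov}(\zeta\mid X)\preceq\mathrm{Id}$, and so
$$|X^\top RX|\le\big|\mathbb E[\zeta^\top R\zeta\mid X]\big|+\|R\|_*.$$
Thus $\mathbb E\max_R|X^\top RX|\lesssim1$. By polarization, $\phi(x,y)=\max_R|x^\top Ry|$ satisfies $\mathbb E\phi(\varepsilon,\varepsilon')\lesssim1$ under every coupling.

Linear programming duality and the symmetry of $\phi$ give a function $f$ on $\{\pm1\}^n$ with $\phi(x,y)\le f(x)+f(y)$ and $\mathbb Ef\le C$. Taking $x=y$ shows that $f\ge0$. The set $\Omega=\{f\le10C\}$ has probability at least $9/10$. It therefore spans $\mathbb R^n$, since a proper subspace contains at most half of the cube.

Let $\|\cdot\|$ be the gauge of $\operatorname{conv}(\pm\Omega)$. By bilinearity, $\phi(x,y)\le20C\|x\|\|y\|$. The Khintchine–Kahane inequality $\mathbb E\|\varepsilon\|^2\le2(\mathbb E\|\varepsilon\|)^2$ and the Paley–Zygmund inequality give $\mathbb P(\|\varepsilon\|>\frac12\mathbb E\|\varepsilon\|)\ge1/8$. Since $\mathbb P(\|\varepsilon\|>1)\le1/10$, we get $\mathbb E\|\varepsilon\|\le2$. Halving the norm completes the proof. ∎

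### B.7 The Remaining Cases of Proposition 3.5

The case $\mathcal A=\{0\}$ is trivial, so normalize $\mathbb EC_{\mathcal A}(\xi)=1$. Note that $-\Sigma\preceq Z\preceq\Sigma$ implies $\|Z\|_*\le\operatorname{tr}\Sigma\lesssim n[\Sigma]_{\mathcal E,\theta}$. We may therefore replace $\mathcal A$ by a finite subset that is a $1/n$-net in operator norm. This settles $\theta=1$.

For $\theta=0$, let $J=m^{-1/2}\,\mathrm{Id}_n\otimes(1,\dots,1)$, an $n\times nm$ matrix with $JJ^\top=\mathrm{Id}$. Let $\tilde A$ be $J^\top AJ$ with its diagonal deleted. Then
$$\varepsilon^\top\tilde A\varepsilon=(J\varepsilon)^\top A(J\varepsilon)-\operatorname{tr}A.$$
By the central limit theorem and uniform integrability, $\mathbb EC_{\tilde{\mathcal A}}(\varepsilon)\le2$ for some $m\ge n$. Apply the case $\theta=1$ to $\tilde{\mathcal A}$ and the pair $(J^\top ZJ,J^\top\Sigma J)$.

A test $B$ gives a test $JBJ^\top$ of the same level. A subspace $E$ gives the subspace $JE$, and $JP_EJ^\top\preceq P_{JE}$. The diagonal entries of $J^\top\Sigma J$ are at most $\operatorname{tr}\Sigma/m$. Finally, since $\|A\|_F\lesssim1$,
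$$\big|\langle\tilde A,J^\top ZJ\rangle-\langle A,Z\rangle\big|=\frac1m\Big|\sum_iA_{ii}Z_{ii}\Big|\lesssim\frac{\operatorname{tr}\Sigma}m.$$
Both error terms are $\lesssim[\Sigma]_{\mathcal E,0}$. ∎

## C Proofs for the Applications

### C.1 Proof of Proposition 4.2

Let $Ja=\sum_ia_ix_i$, and normalize $\mathbb E\|J\varepsilon\|=1$. The norm $\|Ja\|+\frac12\|a\|_\infty$ has mean $3/2$ on random signs. Theorem 3.2(i) gives a larger norm with mean at most $3$ whose dual has bounded cotype 2 constant. Take its quotient norm under $J$. This quotient norm dominates $\|\cdot\|$. Its dual is a subspace of the previous dual, so it inherits the cotype bound.

For the counterexample, split the coordinates into $2^k$ blocks of size $k$. Let $\|x\|$ be the largest $\ell_1$ norm of a block. A vector $\eta$ of independent symmetric exponentials has $\mathbb E\|\eta\|\asymp\mathbb E\|\eta\|_\infty\asymp k$. Suppose that $\|\cdot\|'\ge\|\cdot\|$ and $\mathbb E\|\eta\|'\le\kappa\,\mathbb E\|\eta\|$.

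Conditioned on the position $i$ and the sign of its largest coordinate, $\eta$ has mean $\pm(\mathbb E\|\eta\|_\infty)e_i$. By Jensen's inequality, the average of $\|e_i\|'$ is $\lesssim\kappa$. So some block contains at least $k/2$ indices with $\|e_i\|'\lesssim\kappa$. The corresponding coordinate functionals have dual norms $\gtrsim1/\kappa$, while all their signed sums have dual norm at most $1$. The Rademacher cotype 2 constant of the dual is thus $\gtrsim\sqrt k/\kappa$. ∎

### C.2 Proof of Theorem 4.3

The dual of $L\sqrt{\log L}$ is $L_{\psi_2}$. Hence, for a simple function $p:[0,1]\to\mathbb R^n$,
$$\|p\|_\pi\asymp\sup\{\mathbb E\langle p,y\rangle:\|y\|_{\psi_2}\le1\},\qquad\text{where }\|y\|_{\psi_2}=\sup_{|v|=1}\|\langle y,v\rangle\|_{\psi_2}.$$
By density, it suffices to take simple $p_1,\dots,p_k$ and vectors $y_i$ with $\sum_i\|y_i\|_{\psi_2}^2\le1$, and to prove
$$\sum_i\mathbb E\langle p_i,y_i\rangle\lesssim\mathbb E_\gamma\Big\|\sum_i\gamma_ip_i\Big\|_\pi.\tag{15}$$
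The means of the $y_i$ contribute $\lesssim(\sum_i|\mathbb Ep_i|^2)^{1/2}$, which the right side controls. So assume that the $y_i$ are centered. Let $L$ and $X$ be the $n\times k$ random matrices with columns $p_i$ and $y_i$.

Stack $N$ independent copies of $X$ into an $Nn\times k$ matrix $\mathbf X$. Its columns have $\psi_2$ norms $\lesssim\|y_i\|_{\psi_2}$. Put
$$Z=\begin{pmatrix}0&\mathbf X\\\mathbf X^\top&0\end{pmatrix},\qquad\Sigma=\begin{pmatrix}\mathbf X\mathbf X^\top&0\\0&\mathrm{Id}\end{pmatrix},$$
so that $-\Sigma\preceq Z\preceq\Sigma$. The triangle and Cauchy–Schwarz inequalities give $\|\langle B,Z\rangle\|_{\psi_2}\lesssim\|B\|_F$. Thus $\mathbb E[Z]_{\mathcal B}\lesssim1$ for every test family.

Taking $1/2$-nets in the subspaces of a system shows that $\mathbb E\|y\|_{\mathcal E,0}^2\lesssim\|y\|_{\psi_2}^2$ for any random vector $y$. Summing over the columns gives $\mathbb E[\Sigma]_{\mathcal E,0}\lesssim1$. By Proposition 3.5, every finite set $\mathcal L$ of $Nn\times k$ matrices therefore satisfies
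$$\mathbb E\max_{\mathbf L\in\mathcal L}|\langle\mathbf L,\mathbf X\rangle|\lesssim\mathbb E\max_{\mathbf L\in\mathcal L}|\langle\mathbf L\gamma,g\rangle|.\tag{16}$$

Let $\mathcal L$ consist of the stacks of $N$ values of $L$ whose empirical law is within $\delta$ of the law of $L$ in total variation. Divide (16) by $N$. By the law of large numbers, the lower limit of the left side is at least $\mathbb E\langle L,X\rangle$.

On the right, a stack pairs its blocks with the blocks $g_1,\dots,g_N$ of $g$. This is a coupling of the two empirical laws. Changing it into a coupling of the law of $L$ with a standard Gaussian vector $g_0$ alters the average by at most
$$\max|L\gamma|\cdot\big(\omega_N+2\sqrt{\delta n}\big).$$
Here $\omega_N$ is the Wasserstein-1 distance from the empirical law of the $g_l$ to the Gaussian law, so $\mathbb E\omega_N\to0$. In any such coupling, $\mathbb E[g_0\mid L]$ has bounded $\psi_2$ norm. Hence $|\mathbb E\langle L\gamma,g_0\rangle|\lesssim\|L\gamma\|_\pi$ for each fixed $\gamma$. Letting $N\to\infty$ and then $\delta\to0$ proves (15). ∎

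## D Extension to Sum of Random Quadratic Forms

### D.1 Proof of Theorem 5.1

Let $\Sigma$ satisfy (4), and let $B$ be a $T$-test of level $r$. Applying (4) to $\pm2^rB/K$ gives
$$\mathbb P\big(|\langle B,\Sigma-\mathrm{Id}\rangle|>Ku\big)\le2e^{2^r(1-u)}.$$
Hence $\mathbb E[\Sigma-\mathrm{Id}]_{\mathcal B}\lesssim K$. Suppose also that $\Sigma\succeq0$, with unit diagonal if $\theta=1$. The argument for (3) gives
$$\mathbb E\sup_A|\langle A,\Sigma-\mathrm{Id}\rangle|\lesssim K\inf_{\mathcal B}\sup_A\sup_{\Sigma'\in\mathcal K(\mathcal B)}|\langle A,\Sigma'-\mathrm{Id}\rangle|.\tag{17}$$
By Theorem 2.1, $W_T$ satisfies (4) with a universal $K$. This proves the upper bound.

For the lower bound, apply Theorem 3.1 in $\mathbb R^{Tn}$ to the matrices $T^{-1}\mathrm{Id}_T\otimes A$, and take a nearly optimal test family $\tilde{\mathcal B}$. Replace each test $\tilde B$ by the sum $B$ of its $T$ diagonal blocks. Then $\|B\|_F\le\sqrt T\|\tilde B\|_F$ and $\|B\|_{2\to2}\le T\|\tilde B\|_{2\to2}$, so we obtain a $T$-test family $\mathcal B$. If $\Sigma\in\mathcal K(\mathcal B)$, then $\mathrm{Id}_T\otimes\Sigma\in\mathcal K(\tilde{\mathcal B})$, and the two objectives agree. ∎

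### D.2 Proof of Theorem 5.2

Put $Z=\Sigma-\mathrm{Id}$, which is centered by (4), and put $Y=W_T-W_T'$. Let $\mathcal A$ be finite and fix $A_0\in\mathcal A$. By (17), Theorem 5.1, Jensen's inequality and the symmetry of $Y$,
$$\mathbb E\max_A\langle A,Z\rangle\le\mathbb E\max_A|\langle A-A_0,Z\rangle|\lesssim K\,\mathbb E\max_A|\langle A-A_0,Y\rangle|\le2K\,\mathbb E\max_A\langle A,Y\rangle.$$
So for a universal constant $C_3$,
$$\mathbb E\max_A\langle A,Z\rangle\le\mathbb E\max_A\langle A,C_3KY\rangle.\tag{18}$$

By monotone convergence, it suffices to treat $f=\max_{i\le q}(\langle A_i,\cdot\rangle+b_i)$. Let $i^*$ be a maximizing index at $Z$, and put $\bar b=\mathbb Eb_{i^*}$. A direct sum of $N$ independent copies of $\Sigma$ satisfies the same hypotheses as $\Sigma$. In dimension $Nn$, the diagonal blocks of $W_T-W_T'$ are independent copies of $Y$. Apply (18) in that dimension to the set
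$$\Big\{\frac1N\bigoplus_{l=1}^NA_{i_l}:\ \frac1N\sum_{l=1}^Nb_{i_l}\ge\bar b-\delta\Big\}.$$

On the left, choose the maximizing index in each block. This choice belongs to the set with probability tending to one. By the law of large numbers and uniform integrability, the lower limit of the left side is at least $\mathbb Ef(Z)-\bar b$. On the right, $\langle A_i,\cdot\rangle\le f-b_i$ gives the bound $\mathbb Ef(C_3KY)-\bar b+\delta$. Letting $\delta\to0$ completes the proof. ∎
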